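# CNN Approximation on Manifolds Uniformly in the Ambient Dimension, with Applications to Minimax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation and learning rates on a $d$-dimensional manifold in $\mathbb R^D$ have exponents that do not involve $D$, but the known size bounds for neural networks grow polynomially in $D$. This paper determines when the ambient dimension can be removed. For $C^k$ functions on manifolds with bounded $C^r$ geometry, the smoothness that survives uniformly in $D$ is
$$k^*=\min\{k,\ 2r,\ r+d/2\}.$$
One convolutional architecture with $\varepsilon^{-d/(k^*-s)}\,\mathrm{polylog}(D/\varepsilon)$ parameters approximates all these functions, on all these manifolds, to accuracy $\varepsilon$ in the Sobolev norm of order $s$. No ReLU–ReQU architecture of polylogarithmic depth has a better exponent. We also find the minimax risk of regression for every sample size and every $D$, up to one logarithm. Under the usual bounds on reach and volume, the intrinsic rate $n^{-2k/(2k+d)}$ holds uniformly in $D$, up to that logarithm, if and only if $k\le\min\{4,2+d/2\}$.

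## 1 Introduction

The manifold hypothesis is the standard account of why convolutional neural networks (CNNs) cope with inputs that have very many coordinates. Its mathematical form is a rate whose exponent contains the intrinsic dimension $d$ in place of the ambient dimension $D$. The ambient dimension then moves into the constant. For images, however, $D$ is comparable to the sample size, so a power of $D$ can outweigh the gain in the exponent.

We therefore study the following problem. Given a compact $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ and a function $f$ of smoothness $k$, find a CNN $u$ with
$$\|f-u\|_{\mathcal W^{s,p}(\mathcal M)}\le\varepsilon$$
whose size is essentially independent of $D$. We ask the same question about the sample size needed to learn $f$.

For fixed $D$ the theory is well developed. Intrinsic rates are known for local polynomials [2], fully connected networks [3–7] and convolutional residual networks [8]. Zhou and Shi [1] obtained simultaneous Sobolev approximation by ReLU–ReQU CNNs with $O(\varepsilon^{-d/(k-s)})$ parameters, and read this as a mitigation of the curse of dimensionality. Their construction uses at least $D(D+1)/2$ inner products of length $D$ for each kernel center, so the implied constant contains $D^3$. Random projections of manifolds [9] lead to better prefactors [10], but a dense projection already has more than $D$ weights.

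Bounds free of $D$ are known for nearest-neighbor and multiscale regression [11, 12] and for manifold fitting [13, 14]. They also hold, up to logarithms, for score estimation with data-dependent networks [15]. To our knowledge, it was not known whether a fixed architecture can work with $o(D)$ parameters. Nor was it known whether the intrinsic exponent for smooth functions of the ambient variables remains correct as $D$ grows.

Our first contribution concerns the intrinsic Sobolev classes of [1]. Theorem 1 shows that
$$C\big(\varepsilon^{-d/(k-s)}+\log^3D\big)$$
parameters suffice, with $C$ independent of $D$. An architecture without weight sharing needs at least $D$ weights for the same task. Convolution thus has a provable advantage under the manifold hypothesis alone, with no locality or invariance assumption on the target.

Our main contribution concerns $C^k$ functions of the ambient variables, the model of [2, 5–7, 10]. Here $k$ may exceed the order $r$ to which the geometry is controlled, and for fixed $D$ the exponent is still governed by $k$. Theorems 2 and 3 show that, uniformly in $D$, it is governed by
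$$k^*=\min\{k,\ 2r,\ r+d/2\}.\tag{1.1}$$
The two new terms have a simple origin. On each of $\delta^{-d}$ cells of size $\delta$, the manifold may move by $\delta^r$ in a fresh direction. A linear form of norm one detects all these movements with amplitude $\delta^{r+d/2}$. A quadratic form of norm one detects them with amplitude $\delta^{2r}$. We prove that there is no further obstruction.

Our third contribution is statistical. Theorem 4 gives the minimax risk of regression on an unknown manifold jointly in the sample size and in $D$. Corollary 5 shows that least squares over our CNNs attains the optimal $D$-uniform rate up to logarithms.

Several ingredients come from earlier work. A random strided CNN is a tensor sketch of the kind studied in [16, 17]. For linear targets, the gain $d/2$ is dual to Makovoz's sampling argument [18] and to the bounds of Siegel and Xu for smoothly parametrized dictionaries [19]. Our allocation of random features across scales follows multilevel Monte Carlo [20]. We also use the sign-counting method of [21] and a leave-one-out argument in the style of [22].

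Section 2 fixes the manifolds, function classes and networks. Section 3 states the approximation theorems, Section 4 treats regression, and Section 5 concludes. All theorems are proved in the Appendix.

## 2 Preliminaries

### 2.1 Assumptions on Manifolds

Let $\kappa>0$ and $j_0=\lceil\kappa\rceil-1$. For a map $F$ from a convex set into a Euclidean space, put
$$\|F\|_{C^\kappa}=\max\Big\{\max_{j\le j_0}\sup_x\|\nabla^jF(x)\|,\ \sup_{x\ne y}\frac{\|\nabla^{j_0}F(x)-\nabla^{j_0}F(y)\|}{|x-y|^{\kappa-j_0}}\Big\}.$$
Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm of a multilinear map.

Fix $d\in\mathbb N$, a real number $r\ge1$ and a constant $A\ge A_0(d,r)$. For $D\ge d+1$, let $\mathfrak M_D$ be the class of compact $d$-dimensional submanifolds $\mathcal M\subset\mathbb R^D$, with or without boundary, equipped with at most $A$ charts $\gamma_i:[0,1]^d\to\mathcal M$ such that:

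* **(M1)** $\|\gamma_i\|_{C^r}\le A$ and $|\gamma_i(t)-\gamma_i(t')|\ge|t-t'|/A$.
* **(M2)** For each $x\in\mathcal M$, the set $\mathcal M\cap B(x,1/A)$ lies in the image of one chart.

The lower bound on $A$ only ensures that the examples of Appendix C belong to the class. For closed manifolds in a fixed ball, the case $r=2$ amounts to a lower bound on the reach and an upper bound on the volume, with constants independent of $D$; see [13, 14].

### 2.2 Smooth Functions on Manifolds

For an integer $0\le s<r$ and $1\le p\le\infty$, set
$$\|f\|_{\mathcal W^{s,p}(\mathcal M)}=\max_i\|f\circ\gamma_i\|_{W^{s,p}((0,1)^d)}.$$
The ambient Hölder ball is
$$\mathcal B^k_D=\{f:\mathbb R^D\to\mathbb R:\ \|f\|_{C^k}\le1\},\qquad k>0.$$
This normalization is rotation invariant and is unaffected by adding unused coordinates. Bounding only the individual partial derivatives would allow gradients of length $\sqrt D$ and force a dependence on $D$ for trivial reasons. Our lower bounds apply to that larger ball as well.

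### 2.3 The CNN Architecture

We use multichannel ReLU convolutions followed by a fully connected ReQU head, as in [1], but with stride two. Let $L=\lceil\log_2D\rceil$. Pad the input with zeros to a one-channel signal $Z^{(0)}$ of length $2^L$, and define
$$Z^{(l)}_i=\mathrm{ReLU}\big(w^{(l)}_0Z^{(l-1)}_{2i-1}+w^{(l)}_1Z^{(l-1)}_{2i}+b^{(l)}\big)\in\mathbb R^{J_l},\qquad 1\le i\le2^{L-l},\quad 1\le l\le L.$$
The vector $Z_1^{(L)}$ is passed through $L_0$ fully connected layers with activation $\sigma_2(t)=(t)_+^2$, and then through an affine output layer.

An *architecture* $\mathcal F$ fixes the widths and declares which weights are zero. Its size $\mathcal S$ is the number of remaining weights and biases. A filter entry is counted once, and there is no other sharing. We also write $\mathcal F$ for the set of functions it realizes.

Throughout, constants depend only on $d,r,k,A$ and $p$. **They never depend on $D$, $\mathcal M$ or $f$.**

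## 3 Main Simultaneous Approximation Results

We begin with intrinsic Sobolev classes.

**Theorem 1.** *Let $k$ be an integer with $1\le k<r$, and let $1\le p\le\infty$. For every $N\ge1$ and every $D$ there is a CNN architecture $\mathcal F$ with*
$$L_0\lesssim1,\qquad \mathcal S\lesssim N+\log^3D,$$
*and the following property. For every $\mathcal M\in\mathfrak M_D$ and $f\in\mathcal W^{k,p}(\mathcal M)$, some $u\in\mathcal F$ satisfies*
$$\|f-u\|_{\mathcal W^{s,p}(\mathcal M)}\lesssim N^{-(k-s)/d}\|f\|_{\mathcal W^{k,p}(\mathcal M)},\qquad s=0,\dots,k.$$

**Remark 1.** The architecture is chosen before the manifold. Without weight sharing, an architecture with fewer than $D$ weights ignores some coordinate $x_a$. It then cannot approximate $\frac12\sin x_a$ on a manifold containing a flat unit cube with an edge along that axis.

**Remark 2.** For an elliptic boundary value problem of order $2\sigma<k$, the trace theorem bounds the spectral loss of [1] by the squared error in $\mathcal W^{2\sigma,2}$. Theorem 1 therefore makes the approximation term in the error decomposition of [1] of order $N^{-2(k-2\sigma)/d}$, on manifolds with boundary, with $O(N+\log^3D)$ parameters.

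Next we allow the target to be smoother than the manifold. Recall $k^*$ from (1.1).

**Theorem 2.** *Let $k>0$ and $r\ge1$. For every $N\ge2$ and every $D$ there is a CNN architecture $\mathcal F$ with*
$$L_0\lesssim1,\qquad \mathcal S\lesssim N\log^6N\,\log^3D,$$
*and the following property. For every $\mathcal M\in\mathfrak M_D$ and $f\in\mathcal B_D^k$, some $u\in\mathcal F$ satisfies*
$$\|f-u\|_{\mathcal W^{s,\infty}(\mathcal M)}\lesssim N^{-(k^*-s)/d}\log^4N$$
*for all integers $0\le s<\min\{k,r\}$.*

The exponent is sharp, even for architectures designed for a single known manifold.

**Theorem 3.** *Let $s$ be as in Theorem 2, let $\varepsilon>0$ be sufficiently small, and let $D\ge\varepsilon^{-d/(k^*-s)}$. There is a closed $C^\infty$ manifold $\mathcal M\in\mathfrak M_D$ with the following property. Consider any feedforward architecture with ReLU or ReQU activations, arbitrary weight sharing, $\mathcal S$ free parameters, $\mathcal N$ neurons and $L\ge1$ hidden layers. If it approximates every $f\in\mathcal B^k_D$ within $\varepsilon$ in $\mathcal W^{s,\infty}(\mathcal M)$, then*
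$$\mathcal S\,L\,\big(L+\log(\mathcal N/\varepsilon)\big)\gtrsim\varepsilon^{-d/(k^*-s)}.$$

**Remark 3.** Among CNNs of polylogarithmic depth, the size $\varepsilon^{-d/(k-s)}\mathrm{polylog}(D/\varepsilon)$ is thus achievable exactly when $k\le\min\{2r,r+d/2\}$. Approximation in local coordinates does not give the range $k>r$, because $f\circ\gamma_i$ is then only $C^r$. The network of Theorem 2 does not store the fine structure of the manifold. It reads that structure from the input through random convolutional features.

## 4 Minimax Regression in Every Ambient Dimension

Let $X_1,\dots,X_n$ be independent samples from a probability measure $\mu$ on $\mathcal M$. We observe $Y_i=f(X_i)+\zeta_i$ with independent standard Gaussian noise. Define
$$\mathcal R(n,D)=\inf_{\widehat f}\ \sup_{\mathcal M\in\mathfrak M_D}\ \sup_\mu\ \sup_{f\in\mathcal B^k_D}\mathbb E\|\widehat f-f\|^2_{L^2(\mu)}.$$

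For $0<\delta\le1$, a *chain* is a sequence
$$\delta=h_0\le h_1\le\dots\le h_j\le1,\qquad h_{i+1}\le D^{1/d}h_i,\qquad 1\le j<k.$$
Put
$$E(\delta,D)=\max\Big\{\delta^k,\ \max_{\text{chains}}\Big(\frac{h_0}{h_1}\Big)^{d/2}(h_0h_1\cdots h_{j-1})^r\,h_j^{\,k-j}\Big\}.\tag{4.1}$$
This function is continuous and increasing in $\delta$ (Appendix A). Let $\delta_n\in(0,1]$ solve $n\delta^dE(\delta,D)^2=1$, and set $\rho(n,D)=E(\delta_n,D)^2$.

**Theorem 4.** *For all $k>0$, $r\ge1$, $n\ge2$ and $D\ge d+1$,*
$$\rho(n,D)\lesssim\mathcal R(n,D)\lesssim\rho(n,D)\,\log\min\{n,D\}.$$
*The lower bound holds for a known closed manifold with its normalized volume measure. The upper bound is attained by an estimator that is linear in the responses and does not know $\mathcal M,\mu,d,r$ or $A$. Moreover,*
$$n^{-2k/(2k+d)}\le\rho(n,D)\le n^{-2k^*/(2k^*+d)},$$
*with equality on the right as soon as $D\ge n^{d/(2k^*+d)}$.*

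**Remark 4.** For $C^3$ functions on curves of bounded reach, that is $(d,r,k)=(1,2,3)$, formula (4.1) gives
$$\rho(n,D)=\max\big\{n^{-6/7},\ \min\{D^{1/3}n^{-8/9},\ n^{-5/6}\}\big\}.$$
The intrinsic rate is correct up to $D=n^{2/21}$. The risk then grows with $D$ and saturates at $D=n^{1/6}$.

**Corollary 5.** *Let $\mathcal F$ be the architecture of Theorem 2 with $N\asymp n^{d/(2k^*+d)}$. Let $\widehat f$ be a least squares estimator over $\mathcal F$, assumed as usual to exist, clipped to $[-1,1]$. Uniformly over $\mathcal M\in\mathfrak M_D$, $\mu$ and $f\in\mathcal B_D^k$,*
$$\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2\lesssim n^{-2k^*/(2k^*+d)}\log^C(nD).$$

Up to the logarithmic factor, this is minimax optimal for every $D$ when $k=k^*$, and for $D\ge n^{d/(2k^*+d)}$ otherwise.

## 5 Conclusion

The manifold hypothesis removes the ambient dimension up to smoothness $\min\{2r,r+d/2\}$ and no further. CNNs reach this limit with a size that is polylogarithmic in $D$.

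Some questions remain open. When $k>k^*$ and $D$ is of intermediate size, Theorem 4 gives the statistical rate, but we have not determined the optimal network size. We have not optimized the logarithms. We also make no claim that gradient descent finds the networks constructed here.

# Appendix

## A Notations

We write $\lesssim$ and $\asymp$ for relations up to constants as in Section 2.3. The word "bounded" refers to such constants.

**Taylor polynomials.** Put $\ell=\lceil k\rceil-1$. For $f\in\mathcal B^k_D$, let $T_c$ be its Taylor polynomial of degree $\ell$ at $c$. Then
$$\|\nabla^i(f-T_c)(y)\|\le|y-c|^{k-i},\qquad0\le i\le\ell.\tag{A.1}$$
All derivatives of $T_c$ are bounded at bounded distance from $c$.

**Centers and local subspaces.** For $0<h\le1$, let $\mathcal C_h$ be a maximal $h$-separated subset of $\mathcal M$. Centers at different scales are regarded as distinct. By (M1), $\#\mathcal C_h\lesssim h^{-d}$, and a ball of radius $Ch$ contains boundedly many points of $\mathcal C_h$.

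For $c\in\mathcal C_h$, put $U_c=\{x\in\mathcal M:|x-c|<4h\}$. For each chart meeting $U_c$, choose a point of $\gamma_i^{-1}(U_c)$. Let $V_c$ be the linear span of $c$ and of the vectors $\partial^\alpha\gamma_i$, $0\le|\alpha|<r$, at these points. Its dimension is bounded. If $\pi_c$ is the orthogonal projection onto $V_c$, Taylor's formula gives
$$|(I-\pi_c)\partial^\alpha\gamma_i(t)|\le C_0h^{r-|\alpha|},\qquad\gamma_i(t)\in U_c,\quad|\alpha|<r.\tag{A.2}$$

**Scaled estimates.** Let $\bar s=k$ in the proof of Theorem 1. Otherwise let $\bar s$ be the largest integer below $\min\{k,r\}$. We write $F=O_h(\eta)$ on $U\subset\mathcal M$ if
$$|\partial^\alpha(F\circ\gamma_i)|\lesssim\eta\,h^{-|\alpha|}\quad\text{on }\gamma_i^{-1}(U),\qquad\text{for all }i\text{ and }|\alpha|\le\bar s.$$
These estimates multiply by the Leibniz rule, and $O_h(\eta)$ implies $O_\delta(\eta)$ for $\delta\le h$.

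**Properties of $E$.** For $\tau\ge1$, replacing a chain by $\min\{1,\tau h_i\}$ does not decrease its value in (4.1). Replacing it by $h_i/\tau$ loses at most a factor $\tau^{C}$. Hence $E$ is increasing and continuous in $\delta$.

A chain with $j=1$ has value $\delta^r(\delta/h_1)^{d/2}h_1^{k-1}$. A chain with $j\ge2$ has value at most $\delta^r(\delta/h_1)^{d/2}h_1^r$. Both expressions are monotone in $h_1\in[\delta,1]$, so
$$\delta^k\le E(\delta,D)\le\delta^{k^*},\qquad\text{and}\qquad E(\delta,D)=\delta^{k^*}\ \text{ if }D\ge\delta^{-d}.\tag{A.3}$$
For the equality, use the chains $(\delta,1)$ and $(\delta,\delta,1)$. Their values are $\delta^{r+d/2}$ and $\delta^{2r}$, and each satisfies $j<k$ whenever its value exceeds $\delta^k$. The last assertion of Theorem 4 follows from (A.3).

## B Supplement for approximation error analysis

### B.1 Random convolutional features

**Lemma 1.** *For each integer $q\ge2$ there is a random vector $\xi\in\mathbb R^D$ with the following properties.*

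*(i) The function $x\mapsto\langle\xi,x\rangle$ is the difference of two output channels of a fixed convolutional architecture with $O(q^2\log^3D)$ weights.*

*(ii) Let $\xi_1,\xi_2,\dots$ be independent copies and $P_m=m^{-1}\sum_{i\le m}\xi_i\xi_i^\top$. Let $\Sigma$ be a subset of the unit ball that has an $\epsilon$-net of size at most $(R/\epsilon)^\nu$ for each $0<\epsilon\le1$, where $R\ge2$ and $\nu\ge1$. If $q\ge8\nu\log_2R$, then*
$$\mathbb E\sup_{u,v\in\Sigma}|\langle u,(P_m-I)v\rangle|\le Cq^{3/2}m^{-1/2}$$
*with an absolute constant $C$.*

*Proof.* Take $J=qL$ channels in each layer, independent $N(0,1/J)$ filter entries, and no biases or activations. Let $\langle\xi,x\rangle$ be the inner product of the final vector with an independent standard Gaussian vector. This last step can be merged into the last filter. Storing positive and negative parts in separate channels realizes the same linear map with ReLU. The cost is $O(J^2L)$, which proves (i).

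Each layer rearranges the current signal into a matrix $Y$ and multiplies it by an independent Gaussian matrix $G$ with $J$ rows. By the singular value decomposition of $Y$, the ratio $\|GY\|_F^2/\|Y\|_F^2$ is a convex combination of $\chi^2_J/J$ variables. Its conditional mean is one, and its $q$th moment is at most
$$\prod_{i<q}(1+2i/J)\le e^{q^2/J}.$$
Iterating over the $L$ layers gives
$$\mathbb E\,\xi\xi^\top=I,\qquad\mathbb E\langle\xi,x\rangle^{2q}\le(2eq)^q|x|^{2q}.$$
The Marcinkiewicz–Zygmund inequality, whose constant is $O(\sqrt q)$, now yields
$$\|\langle u,(P_m-I)v\rangle\|_{L^q}\le Cq^{3/2}m^{-1/2}|u||v|.$$

Approximate $u,v\in\Sigma$ by points $u_j,v_j$ of $2^{-j}$-nets and telescope. At level $j$ there are at most $(R2^j)^{4\nu}$ increments, each of $L^q$ norm at most $C2^{-j}q^{3/2}m^{-1/2}$. Taking their maximum costs a factor $(R2^j)^{4\nu/q}\le2^{(j+1)/2}$. Summing over $j\ge0$ proves (ii). ∎

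### B.2 Partitions of unity and units

Let $\Xi=m_*^{-1/2}(\xi_1,\dots,\xi_{m_*})^\top$. Suppose that, for $x\in\mathcal M$ and $c\in\mathcal C_h$,
$$\begin{gathered}|x-c|\le h\ \Rightarrow\ |\Xi(x-c)|\le2h,\qquad|x-c|\ge4h\ \Rightarrow\ |\Xi(x-c)|\ge3h,\\ |\Xi\,\partial^\alpha\gamma_i|\lesssim1\quad\text{for }|\alpha|\le\bar s.\end{gathered}\tag{B.1}$$
Fix a piecewise polynomial $\beta\in C^{\bar s+1}(\mathbb R)$ that equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$. Order $\mathcal C_h$ and put
$$\psi_c(x)=\beta\big(|\Xi(x-c)|^2/h^2\big),\qquad\varphi_c=\psi_c\prod_{c'<c,\ |c'-c|\le8h}(1-\psi_{c'}).$$
The product has boundedly many factors. On $\mathcal M$, the function $\varphi_c$ is unchanged if the product runs over all $c'<c$. Therefore
$$\sum_{c\in\mathcal C_h}\varphi_c=1-\prod_{c\in\mathcal C_h}(1-\psi_c)=1,\qquad\varphi_c=O_h(1)\quad\text{on }\mathcal M.$$
Also, $\varphi_c$ and its derivatives up to order $\bar s$ vanish on $\mathcal M\setminus U_c$.

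A *unit* is a polynomial of bounded degree in boundedly many functions of the forms $\beta(|\Xi x-z|^2/h^2)$ and $\langle w,\Xi x\rangle$. ReQU layers compute squares, products and the identity exactly. The function $\beta$ is a linear combination of $1$ and terms $\sigma_2(t-t_0)(t-t_0)^i$. Hence one fixed ReQU architecture, of bounded depth and with $O(m_*)$ weights, computes every unit from the features.

### B.3 Proof of Theorem 1

Let $\Sigma$ consist of the unit secants $(x-x')/|x-x'|$ of $\mathcal M$ and the vectors $\partial^\alpha\gamma_i(t)/A$ with $|\alpha|\le k$. Since $k<r$, these derivatives are Hölder continuous with some exponent $\vartheta>0$.

A secant of length less than $\epsilon^{1/\vartheta}/A$ has both endpoints in one chart. Its direction is then within $C\epsilon$ of a vector $\nabla\gamma_i(t)v/|\nabla\gamma_i(t)v|$ with $|v|=1$. The direction of a longer secant is determined up to $\epsilon$ by its endpoints up to $c\epsilon^{1+1/\vartheta}$. Thus $\Sigma$ has $\epsilon$-nets of size $(C/\epsilon)^C$.

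Lemma 1, with bounded $q$ and $m_*$, provides a matrix $\Xi$ such that
$$\tfrac34|x-x'|\le|\Xi(x-x')|\le\tfrac54|x-x'|\quad\text{on }\mathcal M,\qquad|\Xi\,\partial^\alpha\gamma_i|\lesssim1.$$
It costs $O(\log^3D)$ weights and satisfies (B.1) at every scale.

Let $\delta=N^{-1/d}$. We may assume that $\delta$ is small, since otherwise $u=0$ suffices. For $c\in\mathcal C_\delta$, choose by (M2) a chart $\gamma$ containing $U_c$, and write $c=\gamma(t_c)$. Choose a cube $Q_c\subset[0,1]^d$ of side $8A\delta$ containing $\gamma^{-1}(U_c)$.

Suppose first that $k\ge2$, and define
$$\tau_c(x)=\big(\Xi\nabla\gamma(t_c)\big)^+\,\Xi x\in\mathbb R^d,$$
where the pseudoinverse has norm at most $2A$. The map $\tau_c\circ\gamma$ has bounded derivatives up to order $k$, and its Jacobian at $t_c$ is the identity. Hence it is bi-Lipschitz on $Q_c$, and its inverse has bounded derivatives up to order $k$.

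Write $f=F\circ\tau_c$ on $\gamma(Q_c)$. The set $\tau_c\gamma(Q_c)$ is a bi-Lipschitz image of a cube, so it satisfies the Poincaré inequality with constant $C\delta$. Iterating this inequality gives a polynomial $F_c$ of degree less than $k$ with
$$\|F-F_c\|_{W^{s,p}(\tau_c\gamma(Q_c))}\lesssim\delta^{k-s}\|f\circ\gamma\|_{W^{k,p}(Q_c)},\qquad0\le s\le k.$$
For every chart $\gamma_i$, the map $\tau_c\circ\gamma_i$ is bi-Lipschitz on $\gamma_i^{-1}(U_c)$ and has bounded derivatives. So the same bound holds there for $(f-F_c\circ\tau_c)\circ\gamma_i$. If $k=1$, run this argument with $\gamma^{-1}$ in place of $\tau_c$. Then $F_c$ is constant, and the network needs no coordinates.

Set $u=\sum_c\varphi_c\cdot(F_c\circ\tau_c)$, a sum of $O(N)$ units. On $\mathcal M$ we have $f-u=\sum_c\varphi_c(f-F_c\circ\tau_c)$. The Leibniz rule and the bounded overlap of the sets $U_c$ and of the cubes $Q_c$ give the error bound. Padding with zero units makes the architecture independent of $\mathcal M$ and $f$. ∎

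### B.4 Proof of Theorem 2

We may assume $N=\delta^{-d}$, where $\delta\le\frac12$ is a power of $2$. Below, $h$ ranges over the powers of $2$ in $[\delta,1]$, and $m_h=(h/\delta)^d$.

**Step 1: choice of features.** Let $W_c$ be the span of $\{\nabla T_c(y):y\in V_c\}$. It is spanned by the coefficients of a polynomial of bounded degree in boundedly many variables, so its dimension is bounded. Call the $O(N^2)$ spaces $V_c+W_c+W_{c'}$ *local*.

Let $\Sigma_0$ consist of all vectors $v$ and $\partial^\alpha\gamma_i(t)+v$, where $|\alpha|\le\bar s$, $v$ lies in a local space, and $|v|\le A$. Put $\eta=\delta^r$. Since $\bar s<r$, the derivatives involved are Hölder continuous. Hence $\{u/(|u|+\eta):u\in\Sigma_0\}$ has $\epsilon$-nets of size $(CN/\epsilon)^C$.

Apply Lemma 1 with $q\asymp\log N$, followed by Markov's inequality for $O(\log N)$ values of $m$. With $\Lambda=C\log^{5/2}N$ and $m_*=\lceil256\Lambda^2\rceil$, we obtain features such that
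$$|\langle u,(P_m-I)v\rangle|\le\Lambda m^{-1/2}(|u|+\eta)(|v|+\eta),\qquad u,v\in\Sigma_0,\tag{B.2}$$
for $m=m_*$ and for all $m=m_h$. By homogeneity, either argument may instead be any vector $v$ of a local space, with $2|v|$ in place of $|v|+\eta$.

For $m=m_*$, (B.2) gives $\big||\Xi u|^2-|u|^2\big|\le(|u|+\eta)^2/16$. This implies (B.1) at all our scales. It also gives $|\Xi v|\ge|v|/2$ on each $V_c$.

**Step 2: local approximations.** For $c\in\mathcal C_h$, define
$$p_c=(\Xi|_{V_c})^+\,\Xi,\qquad e_c(x)=x-p_cx,\qquad g_c(x)=\nabla T_c(p_cx)\in W_c.$$
The map $p_c$ is a projection onto $V_c$ that depends on $x$ only through $\Xi x$, and $|p_cu|\le2|\Xi u|$. We have
$$\partial^\alpha(e_c\circ\gamma_i)=u'-p_cu',\qquad u'=(I-\pi_c)\partial^\alpha\gamma_i\in\Sigma_0.\tag{B.3}$$
By (A.2), both $|u'|+\eta$ and $|p_cu'|$ are $\lesssim h^{r-|\alpha|}$ on $\gamma_i^{-1}(U_c)$. Thus $e_c=O_h(h^r)$ on $U_c$.

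By (A.1), $f-T_c=O_h(h^k)$ on $U_c$. Expanding $T_c$ about $p_cx$ gives
$$f=T_c(p_cx)+\langle g_c,e_c\rangle+O_h(h^k+h^{2r})\quad\text{on }U_c.\tag{B.4}$$

Put $a=\min\{(k-1)_+,r\}$. For $c\in\mathcal C_h$ and $c'\in\mathcal C_h\cup\mathcal C_{2h}$,
$$g_c-g_{c'}=O_h(h^a)\quad\text{on }U_c\cap U_{c'}.\tag{B.5}$$
Indeed, $g_c-\nabla T_c=O_h(h^r)$, and likewise for $c'$. By (A.1), the $j$th derivative of the polynomial $\nabla T_c-\nabla T_{c'}$ is $\lesssim h^{k-1-j}$ on $U_c\cap U_{c'}$ for $j<\ell$. It vanishes for $j\ge\ell$.

**Step 3: the approximant.** Define
$$G_h=\sum_{c\in\mathcal C_h}\varphi_cg_c,\qquad G_2=0,\qquad\widehat G=\sum_hP_{m_h}(G_h-G_{2h}),$$
$$u=\sum_{c\in\mathcal C_\delta}\varphi_c\big(T_c(p_cx)+\langle\widehat G,e_c\rangle\big).$$
Fix $c\in\mathcal C_\delta$ and work on $U_c$. By (B.5), $g_c-G_\delta=O_\delta(\delta^a)$. Moreover,
$$\langle G_\delta-\widehat G,e_c\rangle=\sum_h\big\langle G_h-G_{2h},(I-P_{m_h})e_c\big\rangle.$$
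For $h<1$,
$$G_h-G_{2h}=\sum_{c'\in\mathcal C_h}\sum_{c''\in\mathcal C_{2h}}\varphi_{c'}\varphi_{c''}(g_{c'}-g_{c''}),$$
with boundedly many nonzero terms at each point. Every derivative of $g_{c'}-g_{c''}$ lies in a local space. So the Leibniz rule, (B.2), (B.3) and (B.5) give
$$\big\langle G_h-G_{2h},(I-P_{m_h})e_c\big\rangle=O_\delta\big(\Lambda\,(\delta/h)^{d/2}h^a\,\delta^r\big).$$
The same holds for $h=1$, because $g_{c'}=O_1(1)$.

Now $(\delta/h)^{d/2}h^a\le\delta^{\min\{a,d/2\}}$, and $r\ge1$ implies $r+\min\{a,d/2\}\ge k^*$. Summing over $h$ and using (B.4), we obtain
$$f-u=O_\delta\big(\Lambda\,\delta^{k^*}\log N\big)\quad\text{on }\mathcal M.$$
This gives the required error bound.

**Step 4: size.** Put $R_h=P_{m_h}-P_{m_{h/2}}$ for $h>\delta$, and $R_\delta=P_{m_\delta}$. Summation by parts gives $\widehat G=\sum_hR_hG_h$. Hence, on $\mathcal M$,
$$u=\sum_{c\in\mathcal C_\delta}\varphi_cT_c(p_cx)+\sum_h\sum_{c'\in\mathcal C_h}\varphi_{c'}\langle g_{c'},R_hx\rangle-\sum_{c\in\mathcal C_\delta}\sum_h\sum_{\substack{c'\in\mathcal C_h\\U_{c'}\cap U_c\ne\emptyset}}\varphi_c\varphi_{c'}\langle g_{c'},R_hp_cx\rangle.$$

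The scalars $T_c(p_cx)$ and $\langle g_{c'},R_hp_cx\rangle$ are polynomials of bounded degree in the coordinates of $p_cx\in V_c$ and $p_{c'}x\in V_{c'}$. These coordinates are boundedly many linear forms in $\Xi x$. So the first and third sums consist of $O(N\log N)$ units, at a total cost of $O(N\log^6N)$.

In the second sum, expand $g_{c'}$ in a basis of $W_{c'}$. For a basis vector $w$, the function $\langle w,R_hx\rangle$ is a linear combination of the first $m_h$ features, and it is multiplied by a unit. The cost is
$$\lesssim\sum_hh^{-d}(m_*+m_h)\lesssim N\log^5N.$$

Finally, the $O(N)$ features are computed in parallel groups of channels, at a cost of $O(N\log^2N\log^3D)$. After padding with zero terms, the architecture depends on neither $\mathcal M$ nor $f$. ∎

## C Supplement for lower bounds

### C.1 A hard family of functions

**Lemma 2.** *Let $0<\delta\le1$ and $D\ge d+1$. There exist*

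* *a closed $C^\infty$ manifold $\mathcal M\in\mathfrak M_D$ with a distinguished chart $\gamma$;*
* *a partition $\mathcal Q$ of $[0,1]^d$ into $N\asymp\delta^{-d}$ equal cubes;*
* *a smooth $\Phi:[0,1]^d\to[0,1]$ that vanishes near the boundary of each cube and equals $1$ outside a set of measure at most $1/40$;*
* *a set $\Omega\subset\{\pm1\}^{\mathcal Q}$ with $\#\Omega\ge2^{N/2}$, and a number $\mathsf a\asymp E(\delta,D)$,*

*such that for each $\omega\in\Omega$ some $f_\omega\in\mathcal B_D^k$ vanishes on $\mathcal M\setminus\gamma([0,1]^d)$ and satisfies*
$$f_\omega(\gamma(t))=\mathsf a\,\omega_Q\,\Phi(t),\qquad t\in Q\in\mathcal Q.$$

*Proof.* Take a chain attaining the maximum in (4.1). If the maximum is $\delta^k$, take $j=0$ and $h_0=\delta$. Do the same if $D<2(d+1+k)$, since then $E\asymp\delta^k$.

For $j\ge1$, put $D'=\lfloor(D-d-1)/j\rfloor\asymp D$. Changing $h_0,h_1,\dots$ successively by bounded factors, we may assume that they are powers of $2$, that $h_0\le\dots\le h_j\le1$, and that $(h_{i+1}/h_i)^d\le D'$.

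Let $\mathcal Q_i$ be the dyadic partition of side $h_i$, and $\mathcal Q=\mathcal Q_0$. Write $Q^{(i)}$ for the cube of $\mathcal Q_i$ containing $Q$. Call the cubes of $\mathcal Q_j$ *blocks*. Fix $b\in C_c^\infty((0,1)^d)$ with $0\le b\le1$ and with $b=1$ outside a set of measure $1/(40(k+1))$. Let $b_Q$ be its rescaling to $Q$.

**The manifold.** We assign a unit vector $\mathbf n_Q\in\mathbb R^{D'}$ to each cube of each level $i<j$, in the same way in every block.

* For $1\le i<j$, let $\mathbf n_Q$ be the standard basis vector indexed by the position of $Q$ in its parent in $\mathcal Q_{i+1}$.
* Each $R\in\mathcal Q_1$ contains $m=(h_1/h_0)^d\le D'$ cubes of $\mathcal Q_0$. Assign to them an orthonormal frame, to be chosen below.

With a small constant $c>0$, put
$$y_i(t)=c\,h_i^r\sum_{Q\in\mathcal Q_i}b_Q(t)\,\mathbf n_Q,\qquad y=(y_0,\dots,y_{j-1}).$$
The bumps of one level have disjoint supports, so $|\partial^\alpha y_i|\lesssim ch_i^{r-|\alpha|}$. Hence $\|y\|_{C^r}\le1$ and $|y|\le h_j$.

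Fix a smooth closed hypersurface $\mathcal M_0\subset\mathbb R^{d+1}$ that meets $[0,1]^d\times[-2,2]$ exactly in $[0,1]^d\times\{0\}$. Let $\mathcal M$ be the graph over $\mathcal M_0$ of $y$, extended by zero, and let $\gamma(t)=(t,0,y(t))$. Unused coordinates are set to zero. Lifting a fixed atlas of $\mathcal M_0$ shows that $\mathcal M\in\mathfrak M_D$ for $A\ge A_0(d,r)$.

**Multilinear forms of bounded norm.** Let $j\ge1$. Fix a block $K$ and signs $\omega$ on its $N_0=(h_j/h_0)^d$ smallest cubes. For $R\in\mathcal Q_1$ inside $K$, put $z_R=m^{-1/2}\sum_{Q\subset R}\omega_Q\mathbf n_Q$. Define
$$\Psi_\omega[v_0,\dots,v_{j-1}]=\sum_{R\in\mathcal Q_1,\ R\subset K}\langle z_R,v_0\rangle\prod_{i=1}^{j-1}\langle\mathbf n_{R^{(i)}},v_i\rangle.$$
A cube $R$ is determined by its successive positions. Therefore
$$\Psi_\omega[\mathbf n_{Q^{(0)}},\dots,\mathbf n_{Q^{(j-1)}}]=m^{-1/2}\omega_Q.\tag{C.1}$$

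Choose the frames independently and uniformly at random. For fixed $\omega$, the vectors $z_R$ are independent and uniform on the sphere. In particular $\mathbb Ee^{\tau\langle z_R,v\rangle}\le e^{\tau^2/(2D')}$ for unit $v$. For unit vectors $v_i$, the squares of the products over $i\ge1$ sum to at most one. Thus
$$\mathbb P\big(|\Psi_\omega[v_0,\dots,v_{j-1}]|>C_1\big)\le2e^{-C_1^2D'/2}.$$

Take a $\frac1{2j}$-net of the sphere, of size at most $(1+4j)^{D'}$, in each argument. The norm of $\Psi_\omega$ is at most twice its maximum on these nets. For a suitable $C_1=C_1(j)$, it follows that $\|\Psi_\omega\|\le2C_1$ with probability greater than $1/2$.

By Fubini's theorem, we can fix frames for which more than half of the $2^{N_0}$ sign patterns satisfy this bound. In particular at least $2^{N_0/2}$ do. Let $\Omega$ consist of the patterns that satisfy it on every block. Then $\#\Omega\ge2^{N/2}$. For $j=0$, let $\Psi_\omega$ be the constant $\omega_K$, let $m=1$, and admit all patterns.

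**The functions.** Fix a smooth $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. In ambient coordinates $(t,t',v_0,\dots,v_{j-1})$, with $t'\in\mathbb R$, set
$$f_\omega=c'h_j^k\sum_Kb_K(t)\,\chi\Big(\frac{t'^2+|v|^2}{h_j^2}\Big)\,\Psi_{\omega|K}\Big[\frac{v_0}{h_j},\dots,\frac{v_{j-1}}{h_j}\Big].$$
The summands have disjoint supports. The operator norms of the derivatives of $|v|^2$ and of $\Psi_{\omega|K}$ are bounded on bounded sets, independently of $D$. Hence $\|\nabla^if_\omega\|\lesssim c'h_j^{k-i}$ for $i\le\lceil k\rceil$. This gives $f_\omega\in\mathcal B^k_D$ for small $c'$.

By (C.1), the required formula holds with
$$\Phi=\prod_{i=0}^j\sum_{Q\in\mathcal Q_i}b_Q,\qquad\mathsf a=c'c^j\,m^{-1/2}(h_0\cdots h_{j-1})^r\,h_j^{k-j}\asymp E(\delta,D).\qquad∎$$

### C.2 Proof of Theorem 3

We first recall the counting argument of [21]. A family of $n$ polynomials of degree at most $\Delta$ in $\mathcal S$ variables has at most $(Cn\Delta)^{\mathcal S}$ sign patterns [23, Theorem 8.3].

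Fix $n$ inputs, and subdivide the parameter space layer by layer according to the signs of all preactivations. On each part, the preactivations of layer $l$ are polynomials of degree at most $3^l$ in the parameters, whether or not weights are shared. Hence any $n$ fixed affine functions of the $n$ outputs have at most
$$(Cn\mathcal N3^L)^{\mathcal S(L+1)}\tag{C.2}$$
sign patterns.

Apply Lemma 2 with $\delta=(C_2\varepsilon)^{1/(k^*-s)}$, where $C_2$ is large. Then $D\ge\delta^{-d}$, so $\mathsf a\asymp\delta^{k^*}$ by (A.3). If $h_0$ is the side of the cubes, we may thus assume $\mathsf a h_0^{-s}>2\varepsilon$.

At least $39N/40$ cubes contain a point where $\Phi=1$. Since $\Phi$ vanishes near their boundaries, each such cube $Q$ contains an interior point $t_Q$ with $|\partial_1^s\Phi(t_Q)|\ge h_0^{-s}$. Choose a step so small that the difference quotient of $\Phi$ of order $s$ at $t_Q$ uses only points of $Q$ and has modulus at least $h_0^{-s}/2$.

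A difference quotient of order $s$ is bounded by the $W^{s,\infty}$ norm. So if $\|u-f_\omega\|_{\mathcal W^{s,\infty}}\le\varepsilon$, the difference quotients of $u\circ\gamma$ and $f_\omega\circ\gamma$ have the same signs. As $\omega$ ranges over $\Omega$, the architecture therefore produces at least $2^{N/2-N/40}$ sign patterns from at most $(s+1)N$ inputs. By (C.2),
$$N\lesssim\mathcal SL\big(L+\log(N\mathcal N)\big).$$
Since $N\asymp\varepsilon^{-d/(k^*-s)}$, the theorem follows. ∎

## D Supplement for regression analysis

### D.1 Approximation from a random subspace

**Lemma 3.** *Let $\mathcal M\in\mathfrak M_D$, $0<\delta\le1$ and $\lambda=\log(2\min\{D,\delta^{-d}\})$. There is a random linear space $\mathcal U$ of functions on $\mathcal M$, of dimension $\lesssim\lambda\delta^{-d}$, such that for each $f\in\mathcal B_D^k$ some random $u\in\mathcal U$ satisfies*
$$\mathbb E|f(x)-u(x)|^2\lesssim\lambda\,E(\delta,D)^2\qquad\text{for every }x\in\mathcal M.$$

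*Proof.* Let $c(x,h)$ be the point of $\mathcal C_h$ nearest to $x$, with a fixed rule for ties. If $k\le1$, the piecewise constant function $f(c(x,\delta))$ suffices. So assume $\ell\ge1$.

Put $c_0=c(x,\delta)$, $y_0=\pi_{c_0}x$ and $e=x-y_0$. By (A.2), $|e|\le C_0\delta^r$. By (A.1),
$$f(x)=T_{c_0}(y_0)+\langle G(x),e\rangle+O(\delta^k),\qquad G(x)=\int_0^1\nabla f(y_0+\tau e)\,d\tau.\tag{D.1}$$
As a function of $x$, the first term lies in a space of dimension $\lesssim\delta^{-d}$ that does not depend on $f$.

**Step 1: approximations of $G$.** Let $\Theta=\min\{1,D^{1/d}\delta\}$ and $\theta\in[\delta,\Theta]$. For $1\le i\le\ell$, put
$$h_i=\min\{1,\theta D^{(i-1)/d}\},\qquad c_i=c(x,h_i),\qquad y_i=\pi_{c_i}x.$$
For fixed $x$, define polynomials $v_i$ in a variable $y\in\mathbb R^D$ by downward recursion from $v_{\ell+1}=0$:
$$v_i(y)=v_{i+1}(y)+\frac1{i!}B_i[y,\dots,y],\qquad B_i=\begin{cases}\nabla^i(T_{c_i}-v_{i+1})(y_i),&h_i<1,\\0,&h_i=1.\end{cases}$$
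Let $w_\ell=h_\ell^{k-\ell}$ and $w_i=h_i^{k-i}+h_i^rw_{i+1}$. We claim that
$$\|\nabla^i(f-v_i)(y)\|\lesssim w_i\qquad\text{for }|y-x|\le C_0h_i^r.\tag{D.2}$$
There are three cases in the downward induction.

* If $h_i=1$, then $v_i=0$ and $w_i\ge1$, so (D.2) holds.
* If $i=\ell$ and $h_\ell<1$, then $\nabla^\ell v_\ell=\nabla^\ell T_{c_\ell}$, and (D.2) follows from (A.1).
* Otherwise, the left side at $y=y_i$ equals $\|\nabla^i(f-T_{c_i})(y_i)\|\lesssim h_i^{k-i}$. On the ball in question, which contains $y_i$, the derivative $\nabla^{i+1}(f-v_i)=\nabla^{i+1}(f-v_{i+1})$ has norm $\lesssim w_{i+1}$. Integrating from $y_i$ to $y$ proves (D.2).

Set $G_\theta(x)=\int_0^1\nabla v_1(y_0+\tau e)\,d\tau$. We have $w_1=\sum_{j=1}^\ell(h_1\cdots h_{j-1})^rh_j^{k-j}$, and each sequence $(\delta,h_1,\dots,h_j)$ is a chain. Thus (D.2) gives
$$|G-G_\theta|\,|e|\lesssim\delta^rw_1\lesssim(\theta/\delta)^{d/2}E(\delta,D).\tag{D.3}$$

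**Step 2: dimension count.** As $x$ varies, the tuple $(c_i,\dots,c_\ell)$ takes $\lesssim h_i^{-d}$ values, because $c_i$ leaves boundedly many choices for each coarser center. Where this tuple is constant, each entry of $B_i$ is a polynomial of bounded degree in the boundedly many coordinates of $y_i\in V_{c_i},\dots,y_\ell\in V_{c_\ell}$. So all entries of $B_i$ lie in one space of dimension $\lesssim h_i^{-d}$, independent of $f$.

In a component of $G_\theta$, these entries are multiplied by the functions $\int_0^1(y_0+\tau e)^\alpha\,d\tau$ with $|\alpha|=i-1$. There are at most $D^{i-1}$ such functions, and they do not depend on $f$. If $h_i<1$, then $h_i^{-d}D^{i-1}=\theta^{-d}$. Hence all components of $G_\theta$ lie in one space $\mathcal V_\theta$, independent of $f$, with $\dim\mathcal V_\theta\lesssim\theta^{-d}$.

**Step 3: multilevel sampling.** Let $\theta_l=\min\{2^l\delta,\Theta\}$, and let $l$ range over the $O(\lambda)$ indices with $\theta_l<\Theta$. Put $m_l=2^{ld}$ and
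$$P^{(l)}=m_l^{-1}\sum_{i\le m_l}\xi_{l,i}\xi_{l,i}^\top,$$
where the $\xi_{l,i}$ are independent standard Gaussian vectors. Define
$$u=T_{c_0}(y_0)+\langle G_\Theta,e\rangle+\sum_l\big\langle G_{\theta_l}-G_{\theta_{l+1}},P^{(l)}e\big\rangle.$$

The second term vanishes if $\Theta=1$. Otherwise it lies in a fixed space of dimension $\lesssim D\Theta^{-d}=\delta^{-d}$. The $l$th summand lies in the span of the products of $\mathcal V_{\theta_l}+\mathcal V_{\theta_{l+1}}$ with the $m_l$ functions $\langle\xi_{l,i},e\rangle$. This span has dimension $\lesssim m_l\theta_l^{-d}=\delta^{-d}$. Let $\mathcal U$ be the sum of these spaces and the space for the first term.

By (D.1),
$$f-u=O(\delta^k)+\langle G-G_\delta,e\rangle+\sum_l\big\langle G_{\theta_l}-G_{\theta_{l+1}},(I-P^{(l)})e\big\rangle.$$
By (D.3), the first two terms are $\lesssim E(\delta,D)$. The remaining terms are independent and centered. Again by (D.3), each has variance at most
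$$2m_l^{-1}|G_{\theta_l}-G_{\theta_{l+1}}|^2|e|^2\lesssim E(\delta,D)^2.\qquad∎$$

### D.2 Proof of Theorem 4

**Upper bound.** Given points $x_0,\dots,x_n$, write $\mathbf f=(f(x_i))_{i=0}^n$. Let $H$ minimize
$$\mathcal J(H)=\sup_{f\in\mathcal B_D^k}|H\mathbf f-\mathbf f|^2+\|H\|_F^2$$
over all $(n+1)\times(n+1)$ matrices. The functional is strongly convex and the class is equicontinuous. So $H$ is unique, continuous in the points, and equivariant under their permutations. Using the points $(x,X_1,\dots,X_n)$, define
$$\widehat f(x)=\sum_{i=1}^nH_{0i}Y_i.$$

Let $X_0\sim\mu$ be independent of the data. Then
$$\widehat f(X_0)-f(X_0)=(H\mathbf f-\mathbf f)_0-H_{00}f(X_0)+\sum_{i\ge1}H_{0i}\zeta_i.$$
Since $|f|\le1$, its conditional second moment is at most $2(H\mathbf f-\mathbf f)_0^2+2\sum_{i\ge0}H_{0i}^2$. By exchangeability, the risk is at most $2\,\mathbb E\mathcal J(H)/(n+1)$.

For fixed points of $\mathcal M$, let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the restriction of the space $\mathcal U$ of Lemma 3. Minimality of $H$ and Jensen's inequality give
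$$\mathcal J(H)\le\mathcal J(\mathbb E\Pi)\le\sup_f\mathbb E|\Pi\mathbf f-\mathbf f|^2+\mathbb E\dim\mathcal U\lesssim\lambda\big(nE(\delta,D)^2+\delta^{-d}\big).$$
Take $\delta=\delta_n$. Then $\delta_n^{-d}=n\rho(n,D)\le n$, and the upper bound follows.

**Lower bound.** Apply Lemma 2 with $\delta=\delta_n$, so that $n\mathsf a^2\asymp N$. If $N$ is bounded, then $\rho\asymp1/n$, and testing the constants $\pm n^{-1/2}$ gives the claim. Assume that $N$ is large.

A Hamming ball of radius $N/20$ has at most $2^{0.3N}$ elements. Hence $\Omega$ contains at least $2^{N/5}$ patterns at mutual distance at least $N/20$. For two of them, $|f_\omega-f_{\omega'}|\circ\gamma=2\mathsf a$ on a set of measure at least $\frac1{20}-\frac1{40}$.

In the chart $\gamma$, the normalized volume measure $\mu$ is comparable to Lebesgue measure. So the functions $cf_\omega$ are $\gtrsim c\,\mathsf a$ apart in $L^2(\mu)$. The Kullback–Leibler divergences between their sample laws are at most $2nc^2\mathsf a^2\lesssim c^2N$. For a small constant $c$, Fano's inequality [24, Chapter 2] gives $\mathcal R(n,D)\gtrsim\mathsf a^2\asymp\rho(n,D)$. ∎

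### D.3 Proof of Corollary 5

We use the standard oracle inequality for least squares with a bounded regression function and sub-Gaussian responses (see the supplement of [25]), together with the covering bound [23, Theorem 18.4]. If $\mathcal F$ has pseudo-dimension $V$, the least squares estimator clipped at height $C\log n$ has risk at most
$$\frac{CV\log^3n}{n}+2\inf_{u\in\mathcal F}\|u-f\|^2_{L^2(\mu)}.$$
The constant depends only on the bounds for $f$ and the noise. Clipping further to $[-1,1]$ cannot increase the error.

Our networks have depth $O(\log D)$ and $O(\mathcal SD)$ neurons. So (C.2) gives $V\lesssim N\log^C(ND)$. Theorem 2 bounds the second term by $CN^{-2k^*/d}\log^8N$. The choice $N\asymp n^{d/(2k^*+d)}$ completes the proof. ∎
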